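# Neural Tangent Kernels, Transport Distance, and Sharp Approximation Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well a randomly initialized shallow ReLU network of width $m$ can approximate a smooth function on the unit ball of $\mathbb R^d$, $d\ge2$, when no weight vector may move farther than $\rho$. Up to logarithmic factors, for $m^{-1/d}\le\rho\le1$ the best error is $m^{-2}\rho^{-3(d-1)/2}$, for every sufficiently smooth non-affine target. The linearized network (the NTK) cannot beat $m^{-1/2-3/(2d)}$ however far its weights move, so the network overtakes it at distance $m^{-1/d}$. In the same range of distances, the network, its linearization and the target can be brought uniformly close to one another, with error smaller by a factor $m^{-3/(2d)}$ than in the theorem of Ji, Telgarsky and Xian. The upper bounds move the nodes in small teams whose initial outputs cancel. The lower bound uses a test function that is almost orthogonal to every node, even when nodes collide.

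## 1 Main result and overview

Draw independent weights $w_1,\dots,w_m\sim\mathcal N(0,I_{d+1})$ and uniform signs $s_1,\dots,s_m$. Write $\tilde x=(x,1)$ and $\sigma(z)=\max\{0,z\}$. Once the weights have been transported to $\tau=(\tau_1,\dots,\tau_m)$, the network and its linearization at initialization are

$$
\mathrm{Net}_\tau(x)=\frac{\epsilon}{\sqrt m}\sum_js_j\,\sigma(\tau_j^\top\tilde x),\qquad
\mathrm{NTK}_\tau(x)=\frac{\epsilon}{\sqrt m}\sum_js_j\,\tau_j^\top\tilde x\;\mathbb 1[w_j^\top\tilde x\ge0].
$$

The distance moved is $\operatorname{dist}(\tau)=\max_j\|\tau_j-w_j\|$.

Ji, Telgarsky and Xian (2020) bring both functions within $\widetilde O(\epsilon+B/\sqrt m)$ of a target $f$ by moving a distance $\widetilde O(B/(\epsilon\sqrt m))\le1$. Here $B$ depends on $f$, and error is measured in $L_2(P)$ for a given probability measure $P$. At distance $\rho$, their error is therefore of order $1/(\rho\sqrt m)$. They also ask for approximation statements that hold for networks and fail for the NTK.

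**Contribution.** This work finds the optimal relation between width, distance and error for smooth targets.

- Their error bounds improve by a factor $m^{-3/(2d)}$, and hold in the uniform norm. The exponent $3/(2d)$ is the best possible for the NTK.
- The network can do better still, reaching $m^{-2}\rho^{-3(d-1)/2}$. At distance $\rho=m^{-\kappa}$ with $0<\kappa<1/d$, it is polynomially more accurate than every NTK predictor of the same width.
- Matching lower bounds hold for each individual non-affine target.

### 1.1 Main result

Fix $d\ge2$. Let $\Omega$ be the unit ball of $\mathbb R^d$, let $\|\cdot\|_\infty$ be the uniform norm on $\Omega$, and let $H^\alpha$ be the $L_2$ Sobolev space on $\mathbb R^d$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\ln m$. Constants may depend on $d$ and on the fixed exponents $\alpha,A$ below.

**Theorem 1.1 (upper bounds).** *There is $C=C(d)$ with the following property. Let $B=\|f\|_{H^{d+3}}<\infty$, and let $\epsilon>0$ and $\rho$ satisfy*

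$$
(\ln m)^C\max\Big\{m^{-1/d},\ \frac{B}{\epsilon\sqrt m}\Big\}\le\rho\le1. \tag{1.1}
$$

*With probability $1-O(m^{-2})$, both of the following hold.*

*(a) There is $\tau$ with $\operatorname{dist}(\tau)\le\rho$ and*

$$
\|f-\mathrm{Net}_\tau\|_\infty\le\widetilde O\Big(\frac B{\sqrt m}\,m^{-\frac3{2d}}\Big),\qquad
\|\mathrm{Net}_\tau-\mathrm{NTK}_\tau\|_\infty\le\widetilde O\big(\epsilon\,m^{-\frac3{2d}}\big).
$$

*In particular, $\|f-\mathrm{NTK}_\tau\|_\infty\le\widetilde O\big((\epsilon+B/\sqrt m)\,m^{-3/(2d)}\big)$.*

*(b) If $f\in H^{3d}$, there is $\tau'$ with $\operatorname{dist}(\tau')\le\rho$ and*

$$
\|f-\mathrm{Net}_{\tau'}\|_\infty\le\widetilde O\big(\|f\|_{H^{3d}}\;m^{-2}\rho^{-3(d-1)/2}\big).
$$

**Theorem 1.2 (lower bounds).** *Fix $A>0$ and $f\in H^\alpha$, with $\alpha>(d+3)/2$, such that $f$ is not affine on $\Omega$. There are $c_f>0$ and $C=C(d)$ such that, for all large $m$, both of the following hold with probability $1-O(m^{-2})$.*

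*(a) For all $0<\epsilon\le m^A$, all $\rho\le1$ and all $\tau$ with $\operatorname{dist}(\tau)\le\rho$,*

$$
\|f-\mathrm{Net}_\tau\|_{L_2(\Omega)}\ge c_f(\ln m)^{-C}\,m^{-2}\max\{\rho,m^{-1/d}\}^{-3(d-1)/2}.
$$

*(b) For all $\epsilon$ and all $\tau$,*

$$
\|f-\mathrm{NTK}_\tau\|_{L_2(\Omega)}\ge c_f(\ln m)^{-C}\,m^{-\frac12-\frac3{2d}}.
$$

The two lower bounds coincide when $\rho\le m^{-1/d}$. The upper bounds apply to every convolution of an $L_2$ function with a Gaussian, the first class of targets treated by Ji, Telgarsky and Xian. For a non-affine target of this kind and a fixed distance, their theorem reaches error $\delta$ at width $\widetilde O(\delta^{-2})$. The optimal widths are, up to logarithms, $\delta^{-2d/(d+3)}$ for the NTK and $\delta^{-1/2}$ for the network.

The same proofs settle every Sobolev class, provided the output scale is large enough for the rough ones.

**Theorem 1.3.** *Fix $\alpha,A>0$. Suppose $\epsilon\le m^A$ and that (1.1) holds with $B$ replaced by $m^{\max\{0,\,d+2-\alpha\}/d}$. With probability $1-O(m^{-2})$,*

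$$
\sup_{\|f\|_{H^\alpha}\le1}\ \inf_{\operatorname{dist}(\tau)\le\rho}\|f-\mathrm{Net}_\tau\|_{L_2(\Omega)}=\widetilde\Theta\big(m^{-\alpha/d}+m^{-2}\rho^{-3(d-1)/2}\big).
$$

The weights $\tau_j$ here depend on the whole initialization, whereas Ji, Telgarsky and Xian apply one fixed mapping to each node. With a fixed mapping and $\rho\le1/4$, the output is a sum of independent terms whose standard deviation is of order $\epsilon$. Coordinating the nodes removes this term.

Section 2 organizes the nodes into teams and samples from a transport. Section 3 constructs the transports. Section 4 gives the lower bound, and Section 5 lists open problems. All proofs are in Appendix A.

### 1.2 Further related work

**Approximation literature.** The rate $m^{-1/2}$ of Barron (1993) was improved by stratified sampling (Makovoz, 1996), and eventually to $m^{-1/2-3/(2d)}$ (Bach, 2017; Siegel and Xu, 2024). Petrushev (1998) obtains the latter rate on Sobolev classes using a product grid of directions and biases. X. Liu, Mao and Xu (2025) obtain it in $L_2(\Omega)$, up to logarithms, with random directions and free outer weights; see also He and Tian (2026). With unconstrained weights, Siegel and Xu (2022) reach $\widetilde O(m^{-2})$ in $L_2$ for very smooth targets. The exponents at the two ends of Theorem 1.1(b) were thus known in other models. The new content is the dependence on $\rho$ between them, together with its optimality.

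The closest lower bound is due to Mao and Xu (2025). On the sphere, they prove that the error is at least of order $m^{-1/2}h^{3/2}$ when the directions and their antipodes are $h$-separated. Y. Liu, Mao and Xu (2026) give separation-based bounds on Euclidean domains. Transported weights can coincide, so no separation is available here. Proposition 4.1 assumes only that each ball of radius $r$ holds at most $q$ directions, and puts $r/q$ in place of $h$.

**Optimization literature.** The NTK is due to Jacot et al. (2018), and Chizat et al. (2019) explain the role of the output scale. Ghorbani et al. (2019) separate networks from their linearizations as the dimension grows. Bai and Lee (2020) study higher-order effects near initialization. He et al. (2026) interpolate between random features and trained networks by varying the fraction of trainable nodes. Here the dimension is fixed, all nodes may move, and the parameter is the distance.

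## 2 Sampling from a transport

Throughout, $m$ is large and $\Lambda=(\ln m)^3$. A quantity is *negligible* if it is $O(m^{-a})$ for every fixed $a$; an example is $m^{O(1)}e^{-c\sqrt\Lambda}$. An event holds *with high probability* (w.h.p.) if its complement has negligible probability. Polynomially many such events may be intersected.

Set $N=\lfloor(m/\Lambda^6)^{1/d}\rfloor$. Cut each face of $[-1,1]^{d+1}$ into $N^d$ congruent cubes, and project them radially onto the sphere $S^d$. The resulting *cells* $v$ have diameter $O(1/N)$ and uniform probability $\pi_v\asymp N^{-d}$. Two cells are *adjacent* if their cubes lie in the same face and share a facet.

Node $j$ has direction $\hat w_j=w_j/\|w_j\|$ and signed length $\xi_j=s_j\|w_j\|$. Let $\mathcal F$ record all signed lengths and the cell of each direction. Given $\mathcal F$, the directions are independent and uniform in their cells.

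Nodes that share a direction cancel when their signed lengths sum to zero. The first lemma splits the network into local teams with nearly this property.

**Lemma 2.1.** *W.h.p., $\max_j\|w_j\|\le\Lambda$ and there is a partition of the nodes into teams $T_v$, one per cell, with the following properties.*

1. *$T_v$ has $O(\Lambda^6)$ members, all from $v$ or adjacent cells.*
2. *$T_v$ contains an anchor $a(v)$, a node in cell $v$ with $\|w_{a(v)}\|\ge1$.*
3. *$\big|\sum_{j\in T_v}\xi_j\big|=\widetilde O(m^{-1/2})$.*

*The event, the teams and the anchors are determined by $\mathcal F$.*

The rest of this section takes place on that event. Each team can act as a single node with a free outer weight.

**Lemma 2.2.** *For each cell $v$, let $u_v\in S^d$ lie within distance $r$ of $v$, and let $|c_v|\le\epsilon/(2\sqrt m)$. There is $\tau$, with $\tau_j$ a positive multiple of $u_v$ for $j\in T_v$, such that*

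$$
\mathrm{Net}_\tau(x)=\sum_vc_v\sigma(u_v^\top\tilde x),\qquad
\operatorname{dist}(\tau)\le\Lambda r+\widetilde O(m^{-1/d})+\frac{\sqrt m}\epsilon\max_v|c_v|.
$$

If every team gathers at its anchor, the linearization remains accurate.

**Lemma 2.3.** *W.h.p., for $u_v=\hat w_{a(v)}$ and all admissible $(c_v)$, the weights constructed in Lemma 2.2 satisfy $\|\mathrm{Net}_\tau-\mathrm{NTK}_\tau\|_\infty=\widetilde O(\epsilon N^{-3/2})$.*

The anchors also form a stratified sample of the sphere. The next lemma uses them to sample from the radial transport $w\mapsto\gamma(\hat w)\hat w$. It interpolates locally and samples only the residual, as in Siegel and Xu (2024) and He and Tian (2026).

**Lemma 2.4.** *Suppose $f(x)=\mathbb E_u\gamma(u)\sigma(u^\top\tilde x)$ on $\Omega$, where $u$ is uniform on $S^d$ and $|\gamma|\le B$. W.h.p. there are $c_v=O(BN^{-d})$ with*

$$
\sup_{x\in\Omega}\Big|f(x)-\sum_vc_v\sigma(\hat w_{a(v)}^\top\tilde x)\Big|=\widetilde O\big(BN^{-(d+3)/2}\big).
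$$

## 3 Constructing the transports

### 3.1 Radial transports via Fourier transforms

After multiplying by a fixed smooth cutoff equal to one on $\Omega$, assume that $f$ is supported in $2\Omega$. This increases its Sobolev norms by at most constant factors. Take a smooth partition of unity $\sum_k\zeta_k=1$ on $[0,\infty)$, indexed by $k=1,2,4,\dots$. Here $\zeta_1$ is supported in $[0,2]$ and each other $\zeta_k$ in $[k/2,2k]$. Define $f_k$ by $\hat f_k(\omega)=\zeta_k(\|\omega\|)\hat f(\omega)$, where $\hat f(\omega)=\int f(x)e^{-i\omega^\top x}dx$.

The following is the standard Radon representation (compare Ongie et al., 2020).

**Lemma 3.1.** *There are functions $\gamma_k$ on $S^{d-1}\times[-2,2]$ with $f_k(x)=\iint\gamma_k(\theta,b)\sigma(\theta^\top x-b)\,db\,d\theta$ on $\Omega$. For every $\alpha>0$,*

$$
\|\gamma_k\|_{L_\infty}\lesssim k^{d+2-\alpha}\|f\|_{H^\alpha},\qquad
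\|\gamma_k\|_{L_2}\lesssim k^{\frac{d+3}2-\alpha}\|f\|_{H^\alpha},\qquad
\|f_k\|_\infty\lesssim k^{d-\alpha}\|f\|_{H^\alpha}.
$$

*In particular, every $f\in H^{d+3}$ has the form required by Lemma 2.4, with $|\gamma|\lesssim\|f\|_{H^{d+3}}$.*

### 3.2 Few directions, many biases

The integral over $\theta$ has an analytic integrand and can be discretized with few points. The integral over $b$ meets the kink of the ReLU and needs many. It is therefore best to spend the available movement on aligning nodes.

Movement $r$ collects the nodes into about $J=r^{-(d-1)}$ directions, with bias spacing about $J/m$ in each. Unbiased rounding, performed independently in each direction, then gives error $(J/m)^2/\sqrt J=m^{-2}r^{-3(d-1)/2}$.

**Lemma 3.2.** *Let $\Lambda/N\le r\le1/\Lambda$, $k_*=N/(40\Lambda)$ and $p\in\{2,\infty\}$. There is $g(x)=\sum_ic_i\sigma(u_i^\top\tilde x)$, with $u_i\in S^d$, satisfying the following.*

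1. *Each ball of radius $r$ contains $o((rN)^d)$ of the $u_i$.*
2. *$|c_i|\le\widetilde O\big(m^{-1}\max_{k\le k_*}\|\gamma_k\|_{L_\infty}\big)$.*
3. *Up to a negligible multiple of $\|f\|_{L_2}$,*

$$
\Big\|g-\sum_{k\le k_*}f_k\Big\|_{L_p(\Omega)}\le\widetilde O\Big(m^{-2}\sum_{k\le k_*}\max\{k,1/r\}^{3(d-1)/2}\|\gamma_k\|_{L_p}\Big).
$$

## 4 Lower bounds for all transports

Limited movement bounds the number of nodes that can reach any one neighborhood. This is the only property of the initialization that the next result needs.

**Proposition 4.1.** *Fix $f$ and $A$ as in Theorem 1.2. Let $1/m\le r\le1$ and $1\le q\le m$. Let $\omega_j\in\mathbb R^{d+1}$ be at most $m$ nonzero vectors, such that each ball of radius $r$ contains at most $q$ of their directions, counted with multiplicity. For large $m$, every function*

$$
g(x)=\mu_0^\top\tilde x+\sum_{j\ge1}\mu_j^\top\tilde x\;\mathbb 1[\omega_j^\top\tilde x\ge0],\qquad\max_{j\ge1}\|\mu_j\|\le m^A,
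$$

*satisfies $\|f-g\|_{L_2(\Omega)}\ge c_f\,\Lambda^{-d/2-3}\,m^{-1/2}(r/q)^{3/2}$.*

The proof is by duality. For a Schwartz function $\varphi$ and $w\neq0$, set

$$
F_\varphi(w)=\int\sigma(w^\top\tilde x)\varphi(x)\,dx,\qquad\text{so that}\qquad
\nabla F_\varphi(w)=\int\tilde x\,\mathbb 1[w^\top\tilde x\ge0]\,\varphi(x)\,dx.
$$

The aim is a function $\varphi$ of moderate norm that correlates with $f$ while $\nabla F_\varphi$ is negligible at every $\omega_j$. It is obtained by adding high-frequency corrections to a fixed test function.

Write $x=(x',x_d)$, and describe the hyperplane $x_d=p^\top x'+b$ by $z=(p,b)\in\mathbb R^{d-1}\times\mathbb R$. Let $(\eta,t)$ be the frequencies dual to $(p,b)$.

A *Gevrey function* will mean a compactly supported smooth function with $|\partial^\nu G|\le C^{|\nu|+1}(\nu!)^2$ for all multi-indices $\nu$. These functions include cutoffs and are dense among test functions. The derivative bounds are preserved locally by products, by division by nonvanishing functions of the same regularity, and by composition with analytic maps. The Fourier transform of a Gevrey function, and each derivative of that transform, decays like $e^{-c\sqrt{\|\cdot\|}}$. See Rodino (1993) for these facts.

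**Lemma 4.2.** *Let $G$ be a fixed real Gevrey function supported in $\|z\|\le R$, where $R\ge1$. Let $r,q$ be as above, and let $Z\subset\mathbb R^d$ have at most $m$ points, with $O(q)$ in each ball of radius $r$. There are real Schwartz functions $G_k$, indexed by powers of two with $\Lambda\le k\lesssim\Lambda^2q/r$, satisfying the following.*

1. *$\hat G_k$ is supported in $\{\|\eta\|\le k/4\le|t|\le4k\}$.*
2. *$|G_k|\lesssim1$, and $|G_k(z)|+\|\nabla G_k(z)\|\le k^{O(1)}e^{-c\sqrt{k\|z\|}}$ for $\|z\|\ge2R$.*
3. *$\|G_k\|_{L_2}\lesssim\min\{1,\sqrt m\,(\Lambda/k)^{d/2}\}$.*
4. *$G-\sum_kG_k$ and its gradient are negligible on $Z$.*

The proof starts from the fact that low-pass filtering is a contraction on functions supported in a thin set, an idea familiar from Donoho and Logan (1992). Each frequency band is then localized near $Z$ in all $d$ variables. This localization gives property 3, and with it the sharp exponent.

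The cone condition in property 1 lets each $G_k$ be realized by a localized test function.

**Lemma 4.3.** *For each such $G_k$ there is a real Schwartz function $\varphi_k$ with $F_{\varphi_k}(-p,1,-b)=G_k(p,b)$. Its Fourier transform vanishes on the ball of radius $k/4$, and*

$$
\|\varphi_k\|_{L_2}\lesssim k^{(d+3)/2}\|G_k\|_{L_2},\qquad
|\varphi_k(x)|\le k^{O(1)}e^{-c\sqrt{k\|x\|}}\quad\text{for }\|x\|\ge9R.
$$

## 5 Open problems

The results concern the existence of weights. Does gradient descent produce the alignment of Section 3.2? What are the correct logarithmic factors, and how do the constants depend on $d$?

Theorem 1.1 also stops at distance about $m^{-1/d}$. Below that distance one can still apply Lemma 2.4 by changing only the lengths of the anchors. Then $\mathrm{Net}_\tau=\mathrm{NTK}_\tau$, but the initial output, of size $\widetilde O(\epsilon)$, stays in the error. No matching upper bound is claimed in that range.

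## A Deferred proofs

Hoeffding's inequality is used in the following form. A sum of independent centered terms with bounds, or sub-Gaussian parameters, $b_i$ is w.h.p. $O\big(\sqrt{\Lambda\sum_ib_i^2}\big)$.

Given $x\in\Omega$, call a cell *critical* if it lies in the band $\{u:|u^\top\tilde x|\le C_0/N\}$, where $C_0$ is a sufficiently large constant. The band has measure $O(1/N)$, so there are $O(N^{d-1})$ critical cells.

**Proof of Lemma 2.1.** The imbalance between cells is routed along the gradient of a solution to a Poisson equation, as in random matching (Ambrosio et al., 2019). The flow is realized by random subset sums, which Pensia et al. (2020) used for pruning.

W.h.p. all lengths are at most $\Lambda$ and every cell has $\asymp\Lambda^6$ nodes. Condition on cell memberships with the latter property, and work on one face, viewed as the grid $\{1,\dots,N\}^d$. Let $X_v$ be the sum of $\xi_j$ over cell $v$, and let $\bar X$ be the average of the $X_v$ over the face. The $X_v$ are independent, centered and sub-Gaussian with parameter $O(\Lambda^3)$. Hence $|\bar X|=\widetilde O(N^{-d/2})$ w.h.p.

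Let $\Delta=\sum_{i=1}^d\Delta_i$ be the grid Laplacian, where $(\Delta_iY)_v$ is the sum of $Y_v-Y_{v'}$ over the neighbors $v'$ of $v$ along coordinate $i$. The $\Delta_i$ are positive semidefinite and share an orthonormal eigenbasis of cosine products $e_k$, $k\in\{0,\dots,N-1\}^d$. The eigenvalues of $\Delta$ are

$$
\sum_i4\sin^2\frac{\pi k_i}{2N}\asymp\frac{\|k\|^2}{N^2},
$$

and $|e_k(v)-e_k(v')|\lesssim N^{-d/2}\|k\|/N$ for adjacent $v,v'$.

Put $Y=\Delta^+X$, using the pseudoinverse, so that $\Delta Y=X-\bar X$. For adjacent cells, $Y_v-Y_{v'}$ is a linear form in $X$ whose coefficient vector has squared norm

$$
\lesssim N^{2-d}\sum_{k\ne0}\|k\|^{-2}\lesssim\ln N.
$$

Thus $|Y_v-Y_{v'}|\lesssim\Lambda^4$ on all edges w.h.p.

Split the nodes of each cell, by index, into $2d+1$ pools of nearly equal size. The anchor is the first node of the first pool with length at least one; it exists w.h.p. Reserve one further pool for each adjacent cell.

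Lueker (1998) proved the following. Given $C\ln(1/\delta)$ independent uniform variables on $[-1,1]$, with probability at least $1-\delta$ every point of $[-1/2,1/2]$ is within $\delta$ of a subset sum. A sum of two signed lengths has a continuous positive density, so its law is a mixture in which the uniform law on $[-1,1]$ has constant weight. By pairing nodes, a block of $O(\Lambda)$ nodes therefore has Lueker's property with $\delta=e^{-\Lambda}$ w.h.p. Each pool holds $\gtrsim\Lambda^5$ blocks, so its subset sums approximate every number of size $O(\Lambda^4)$ with negligible error.

For each ordered pair of adjacent cells $(v,v')$, use a fixed rule to select a subset of the reserved pool of $v$ with signed sum $(Y_v-Y_{v'})/2$, up to negligible error. Assign this subset to $T_{v'}$. Assign all remaining nodes of $v$ to $T_v$. Up to negligible error,

$$
\sum_{j\in T_v}\xi_j=X_v-(\Delta Y)_v=\bar X. \tag{A.1}
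$$

This gives property 3, and the other properties hold by construction. ∎

**Proof of Lemma 2.2.** Set $\tau_j=\|w_j\|u_v$ for $j\in T_v\setminus\{a(v)\}$, and

$$
\tau_{a(v)}=\Big(\|w_{a(v)}\|+s_{a(v)}\Big[\frac{\sqrt m}\epsilon c_v-\sum_{j\in T_v}\xi_j\Big]\Big)u_v.
$$

The last multiplier is at least $1/2-o(1)>0$. By homogeneity, team $v$ outputs exactly $c_v\sigma(u_v^\top\tilde x)$. Changing direction moves a node by at most $\Lambda(r+O(1/N))$. An anchor moves further by the absolute value of the bracket. Since $m^{-1/2}\le m^{-1/d}$, the distance bound follows. ∎

**Proof of Lemma 2.3.** Anchors keep their directions, so they contribute equally to both functions. Hence $\mathrm{NTK}_\tau-\mathrm{Net}_\tau=(\epsilon/\sqrt m)\,\Gamma$, where

$$
\Gamma(x)=\sum_v\ \sum_{j\in T_v\setminus\{a(v)\}}\xi_j\,u_v^\top\tilde x\,\big(\mathbb 1[w_j^\top\tilde x\ge0]-\mathbb 1[u_v^\top\tilde x\ge0]\big).
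$$

This does not depend on $(c_v)$. Since $N^d\le m$, it suffices to show $\|\Gamma\|_\infty=\widetilde O(N^{(d-3)/2})$. First fix $x$.

*Fluctuation.* We have $\|\hat w_j-u_v\|=O(1/N)$ for $j\in T_v$. So each summand is $\widetilde O(1/N)$ and vanishes unless $v$ is critical. Given $\mathcal F$, different teams are independent. By Hoeffding, $\Gamma(x)-\mathbb E[\Gamma(x)\mid\mathcal F]=\widetilde O(N^{(d-3)/2})$ w.h.p.

*Conditional mean.* Let $z_v$, $p_v$ and $\bar\sigma_v$ be the averages over $u\in v$ of $u^\top\tilde x$, $\mathbb 1[u^\top\tilde x\ge0]$ and $\sigma(u^\top\tilde x)$. A non-anchor $j$ from cell $v$ in team $v'$ has conditional mean

$$
\xi_j(z_{v'}p_v-\bar\sigma_{v'})=\xi_j(z_{v'}p_{v'}-\bar\sigma_{v'})+\xi_jz_{v'}(p_v-p_{v'}).
$$

By (A.1) and the choice of transferred subsets, one face contributes, up to negligible error,

$$
\sum_v(\bar X-\xi_{a(v)})(z_vp_v-\bar\sigma_v)+\sum_{\text{edges }\{v,v'\}}(Y_v-Y_{v'})(p_v-p_{v'})\frac{z_v+z_{v'}}2. \tag{A.2}
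$$

The factor $z_vp_v-\bar\sigma_v$ is $O(1/N)$ on critical cells and zero elsewhere. The terms with $\bar X$ therefore total $\widetilde O(N^{d/2-2})$. Given memberships and lengths, the anchors have independent uniform signs, so their terms total $\widetilde O(N^{(d-3)/2})$ w.h.p.

*The edge sum.* Let $y_v$ be the center of the cube of $v$, and let $P_v$ be the fraction of its volume on which $y^\top\tilde x\ge0$. For a facet $E$ of this cube perpendicular to coordinate $i$, with center $y_E$, define

$$
D_v^i=P_v\,y_E^\top\tilde x-\operatorname{avg}_{y\in E}\sigma(y^\top\tilde x).
$$

Both choices of $E$ give the same value. Indeed, on passing from the lower facet to the upper one, each of the two terms increases by $(2/N)P_v\,\partial_i(y^\top\tilde x)$. Also, $D_v^i=O(1/N)$, and it vanishes unless the hyperplane $\tilde x^\perp$ meets the cube. If $v$ and $v'$ share the facet $E$, then

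$$
D^i_v-D^i_{v'}=(P_v-P_{v'})\,y_E^\top\tilde x.
$$

The uniform measure on $S^d$ has a smooth positive density in the coordinates of the face. Therefore

$$
p_v=P_v+O(N^{-1}),\qquad\frac{z_v+z_{v'}}2=\frac{y_E^\top\tilde x}{\|y_E\|}+O(N^{-2}).
$$

If $\tilde x^\perp$ meets one of the two cubes, then $y_E^\top\tilde x=O(1/N)$. Writing $\tilde D^i_v=D^i_v/\|y_v\|$, we obtain

$$
(p_v-p_{v'})\frac{z_v+z_{v'}}2=\tilde D^i_v-\tilde D^i_{v'}+\delta_{vv'},
$$

where $\delta_{vv'}=O(N^{-2})$ on $O(N^{d-1})$ edges and is zero on all others.

After summation by parts, the edge sum in (A.2) equals

$$
\sum_i\langle\Delta_i\Delta^+X,\tilde D^i\rangle+\langle\nabla\Delta^+X,\delta\rangle,
$$

where $\nabla$ takes differences across edges. The eigenvalues found above give $\|\Delta_i\Delta^+\|\le1$ and $\|\nabla\Delta^+\|\lesssim N$. So this is a linear form in $X$ with deterministic coefficient vector of norm $O(N^{(d-3)/2})$. Hoeffding gives the required bound.

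*Uniformity.* Apply these bounds on an $m^{-2}$-net of $\Omega$. A random hyperplane $\{w_j^\top\tilde x=0\}$ passes within $m^{-2}$ of a given net point with probability $O(m^{-2})$. W.h.p., at most $\Lambda$ hyperplanes do so at each net point, and their summands total $\widetilde O(1/N)$. Every other summand is $O(\Lambda)$-Lipschitz on the surrounding ball of radius $m^{-2}$. Both errors are within the claimed bound. ∎

**Proof of Lemma 2.4.** Condition on $\mathcal F$ and write $u_v=\hat w_{a(v)}$. For each $v$, fix an adjacent cell $v_0$. For $1\le i\le d$, let $v_i$ be a cell of the same face lying $J$ steps from $v_0$ along coordinate $i$. If $J$ is a large constant, any points chosen from these $d+1$ cubes span a simplex with diameter and inradius $\asymp1/N$. Hence each $u\in v$ can be written as $\sum_i\lambda_i(u)u_{v_i}$ with $\lambda_i(u)=O(1)$. Put

$$
\Pi_v(u,x)=\sum_i\lambda_i(u)\sigma(u_{v_i}^\top\tilde x),\qquad R_v(u,x)=\sigma(u^\top\tilde x)-\Pi_v(u,x).
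$$

The map $u\mapsto\sigma(u^\top\tilde x)$ is linear on each side of $\tilde x^\perp$. So $R_v$ vanishes unless $v$ is critical, and is always $O(1/N)$.

Use the approximant

$$
\sum_v\pi_v\Big(\mathbb E_{u\in v}\big[\gamma(u)\Pi_v(u,x)\big]+\gamma(u_v)R_v(u_v,x)\Big).
$$

It has the required form, with coefficients $O(BN^{-d})$. Its error is

$$
\sum_v\pi_v\Big(\gamma(u_v)R_v(u_v,x)-\mathbb E_{u\in v}\big[\gamma(u)R_v(u,x)\big]\Big).
$$

Color the cells with $O(1)$ colors so that no $v$ shares a color with any of its $v_i$. Given the anchors of the other colors, the terms of one color are independent and centered. Only $O(N^{d-1})$ of them can be nonzero, and each is $O(BN^{-d-1})$. Hoeffding gives the bound at a fixed $x$. The error is $O(B)$-Lipschitz, so an $m^{-2}$-net gives it uniformly. ∎

**Proof of Lemma 3.1.** Write $f=\chi f$ for a fixed smooth cutoff $\chi$. Applying Cauchy–Schwarz to $\hat\chi*\hat f$ gives $|\hat f(\omega)|\lesssim(1+\|\omega\|)^{-\alpha}\|f\|_{H^\alpha}$. This implies the bound on $f_k$.

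Fourier inversion in polar coordinates gives $f_k(x)=\int_{S^{d-1}}g_k(\theta,\theta^\top x)\,d\theta$, where

$$
g_k(\theta,t)=\frac1{2(2\pi)^d}\int_{\mathbb R}|\lambda|^{d-1}\zeta_k(|\lambda|)\hat f(\lambda\theta)e^{i\lambda t}\,d\lambda
$$

is real. Let $\chi_1$ be smooth, equal to one on $[-1,1]$ and supported in $(-2,2)$. Set $\gamma_k=\partial_b^2\big(\chi_1(b)g_k(\theta,b)\big)$. Integrating twice,

$$
g_k(\theta,t)=\int_{-2}^2\gamma_k(\theta,b)\sigma(t-b)\,db\qquad(|t|\le1). \tag{A.3}
$$

The $L_\infty$ bound on $\gamma_k$ follows from the decay of $\hat f$. For the $L_2$ bound, Plancherel gives

$$
\iint|\partial_t^jg_k|^2\,dt\,d\theta\asymp\int\|\omega\|^{d-1+2j}|\hat f_k(\omega)|^2\,d\omega,\qquad j=0,1,2.
$$

Finally, $\sum_k\|\gamma_k\|_{L_\infty}\lesssim\|f\|_{H^{d+3}}$. The map $(\theta,b)\mapsto(\theta,-b)/\sqrt{1+b^2}$ embeds the compact cylinder smoothly in $S^d$. Changing variables and using homogeneity gives the last claim. ∎

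**Proof of Lemma 3.2.** Fix $k\le k_*$ and put $n=\lceil\max\{40k,1/r\}\rceil$, so that $\Lambda\le n\lesssim N/\Lambda$.

*Directions.* By Bondarenko et al. (2015), there are $J\asymp n^{d-1}$ points $\theta_i\in S^{d-1}$, at mutual distances $\gtrsim1/n$, that average every polynomial of degree at most $n$ exactly. For $d=2$, take a regular polygon. Any rotation of these points has the same properties.

The function $\theta\mapsto g_k(\theta,\theta^\top x)$ is a superposition of exponentials $e^{i\lambda\theta^\top(x-y)}$, with $|\lambda|\le2k$, $\|x-y\|\le3$ and total mass $O(k^d\|f\|_{L_2})$. Each exponential is within $(6k)^{n+1}/(n+1)!\le2^{-n}$ of its Taylor polynomial of degree $n$. Thus, up to a negligible multiple of $\|f\|_{L_2}$,

$$
f_k(x)=\frac{|S^{d-1}|}J\sum_{i=1}^Jg_k(\theta_i,\theta_i^\top x)\qquad(x\in\Omega).
$$

*Biases.* Cut $[-2,2]$ into equal intervals $I$ of length $\ell\asymp\Lambda J/N^d$; note that $\ell\lesssim1/N$. For $b\in I$, let $R_I(b,t)$ be $\sigma(t-b)$ minus its linear interpolant in $b$ at the endpoints of $I$. Then $|R_I|\le\ell$, and $R_I=0$ unless $t$ is in the interior of $I$.

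In (A.3), integrate the interpolant exactly. Replace $\int_I\gamma_k(\theta_i,b)R_I(b,t)\,db$ by $\ell\,\gamma_k(\theta_i,\beta)R_I(\beta,t)$, with $\beta$ uniform on $I$ and independent for each pair $(i,I)$.

The result is a network with coefficients $O(\ell J^{-1}\|\gamma_k\|_{L_\infty})$, which gives property 2. The number of its nodes in a ball of radius $r$ is

$$
O\big((rn)^{d-1}\,r/\ell\big)=O\big((rN)^d/\Lambda\big).
$$

Summing over the $O(\ln m)$ values of $k$ gives property 1.

*Error.* At a fixed $x$, the rounding error has at most one nonzero term per direction. These terms are independent, centered and $O(\ell^2J^{-1}\|\gamma_k\|_{L_\infty})$. The error is also $O(\|\gamma_k\|_{L_\infty})$-Lipschitz. Hoeffding and an $m^{-2}$-net give a realization with uniform error $\widetilde O(\ell^2J^{-1/2}\|\gamma_k\|_{L_\infty})$.

For $p=2$, the variance at $x$ is

$$
\lesssim J^{-2}\ell^3\sum_i\int_{I\ni\theta_i^\top x}\gamma_k(\theta_i,b)^2\,db.
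$$

Each slab $\{x\in\Omega:\theta_i^\top x\in I\}$ has volume $O(\ell)$. Integrating over $x$ and averaging over a random rotation of the $\theta_i$ bounds the mean squared error by $O(\ell^4J^{-1}\|\gamma_k\|_{L_2}^2)$.

In both cases $\ell^2J^{-1/2}=\widetilde O(m^{-2}n^{3(d-1)/2})$. Choose a good realization for each $k$ and add them. ∎

**Proof of Lemma 4.2.** Use three families of low-pass filters. The symbols in each family are dilates of a fixed real even Gevrey function equal to one near the origin.

- $S_k$ acts on $b$, with symbol equal to one for $|t|\le k$ and zero for $|t|\ge2k$.
- $A_k$ acts on $z$, with symbol supported in the ball of radius $k/16$.
- $A_k'$ acts on $p$, with symbol supported in the ball of radius $k/16$.

The kernels have integral one and bounded $L_1$ norm. For $k\le m^{O(1)}$, the kernels and their gradients have negligible mass beyond distance $\Lambda/k$.

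*A high-pass function equal to one near $Z$.* Let $K$ be the least power of two that is at least $\Lambda/r$. Put $\ell=c_0/(qK)$ for a small constant $c_0$, and

$$
U=\bigcup_{(p_j,b_j)\in Z}\{(p,b):\|p-p_j\|\le r,\ |b-b_j|\le\ell\}.
$$

Fix $p$ and an interval of $b$-values of length $1/K$. Only $O(q)$ of the sets in this union meet that segment, so $U$ occupies length $O(q\ell)=O(c_0/K)$ in it. Summing the kernel of $S_K$ over such segments shows that, for small $c_0$,

$$
\sup|S_K(\mathbb 1_Uh)|\le\tfrac12\sup|h|\qquad\text{for all bounded measurable }h.
$$

The equation $h=1+S_K(\mathbb 1_Uh)$ therefore has a solution with $|h|\le2$. Define

$$
\psi=\mathbb 1_Uh-S_K(\mathbb 1_Uh).
$$

Then $|\psi|\le3$ and $\psi=1$ on $U$. Moreover $S_{K/2}\psi=0$, because $S_{K/2}S_K=S_{K/2}$.

Let $K'$ be the least power of two that is at least $\Lambda/\ell$, so that $K'\asymp\Lambda^2q/r$. For $k=K,2K,\dots,K'$, put

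$$
\psi_k=A'_K(S_k-S_{k/2})\psi.
$$

Each $\psi_k$ is $O(1)$, has gradient $O(k)$, and has spectrum in $\{\|\eta\|\le k/16,\ k/2\le|t|\le2k\}$. Their sum telescopes to $A'_KS_{K'}\psi$. Since $Kr\ge\Lambda$ and $K'\ell\ge\Lambda$, the function $\sum_k\psi_k-1$ and its gradient are negligible on $Z$.

*Localization.* Let $V_k$ be the $(\Lambda/k)$-neighborhood of $Z$, and define

$$
G_k=(A_kG)\cdot(A_k\mathbb 1_{V_k})\cdot\psi_k.
$$

The first factor is Schwartz. The other two are bounded and band-limited, so $G_k$ is Schwartz. Adding the three spectra gives property 1. The decay of the kernel of $A_k$ away from the support of $G$ gives property 2. Property 3 follows from $\|A_kG\|_{L_2}\lesssim1$ and

$$
\|A_k\mathbb 1_{V_k}\|_{L_2}^2\lesssim|V_k|\lesssim m(\Lambda/k)^d.
$$

Finally, $A_kG-G$ and its gradient are negligible everywhere, since $G$ is Gevrey and $k\ge\Lambda$. The function $A_k\mathbb 1_{V_k}-1$ and its gradient are negligible on $Z$. Together with the estimate for $\sum_k\psi_k$, this gives property 4. ∎

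**Proof of Lemma 4.3.** Let $\tilde G_k(p,t)$ be the Fourier transform of $G_k$ in $b$ alone. Define $\varphi_k$ by

$$
\hat\varphi_k(-tp,t)=-t^2\,\tilde G_k(p,t)\qquad(t\neq0),
$$

and set $\hat\varphi_k=0$ where $t=0$. Since $\tilde G_k$ vanishes unless $k/4\le|t|\le4k$, this defines a real Schwartz function with the stated spectral gap. The change of variables has Jacobian $|t|^{d-1}$, so Plancherel gives

$$
\|\varphi_k\|_{L_2}^2\asymp\iint|t|^{d+3}|\tilde G_k|^2\,dp\,dt\asymp k^{d+3}\|G_k\|_{L_2}^2.
$$

Next,

$$
\partial_b^2F_{\varphi_k}(-p,1,-b)=\int\varphi_k(x',p^\top x'+b)\,dx'.
$$

The Fourier transform of the right side in $b$ is $\hat\varphi_k(-tp,t)$. Thus $F_{\varphi_k}(-p,1,-b)$ and $G_k(p,b)$ have the same second derivative in $b$. Both tend to zero as $b\to+\infty$, so they are equal.

For the decay, Fourier inversion gives

$$
\varphi_k(x)=-(2\pi)^{-d}\iint|t|^{d+1}\tilde G_k(p,t)\,e^{it(x_d-p^\top x')}\,dp\,dt.
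$$

Integrating first in $p$ produces $\hat G_k(tx',t)$. By property 1, $\varphi_k(x)=0$ when $\|x'\|>1$. Integrating first in $t$ gives

$$
\varphi_k(x)=k^{d+2}\int G_k(p,b)\,M\big(k(x_d-p^\top x'-b)\big)\,dp\,db,
$$

where $\hat M$ is a fixed Gevrey function equal to $-(2\pi)^{1-d}|t|^{d+1}$ on $1/4\le|t|\le4$. In particular, $|M(b)|\lesssim e^{-c\sqrt{|b|}}$.

Now let $\|x'\|\le1$ and $\|x\|\ge9R$, so that $|x_d|\ge8R$. On the region $\|z\|\ge|x_d|/4$, use property 2 of $G_k$. On its complement, $|x_d-p^\top x'-b|\ge|x_d|/2$, and the decay of $M$ applies. Both parts obey the stated bound. ∎

**Proof of Proposition 4.1.** Constants in this proof may depend on $f$.

*Normalization.* Some interior point of $\Omega$ has no neighborhood on which $f$ is affine. Put $R=3\sqrt d$. Translate this point to the origin, and dilate so that the domain contains the ball of radius $9R$. This acts on the $\omega_j$ and $\mu_j$ by a fixed invertible linear map, so the hypotheses persist up to constant factors.

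The distributional Hessian of $f$ is nonzero on the open unit ball. Hence there are indices $i,i'$ and a Gevrey function $\chi$ supported in that ball such that $\varphi_0=\partial_i\partial_{i'}\chi$ has $\langle f,\varphi_0\rangle=1$. For $w=(a,b)$ with $a\ne0$,

$$
F_{\varphi_0}(w)=\frac{a_ia_{i'}}{\|a\|}\int_{\{a^\top x+b=0\}}\chi.
$$

This function is even, positively homogeneous of degree one, and zero when $|b|\ge\|a\|$.

Take an even partition of unity $\beta_1(a),\dots,\beta_d(a)$ on $\mathbb R^d\setminus\{0\}$, homogeneous of degree zero and with Gevrey regularity, such that $\beta_l$ is supported where $\|a\|\le2\sqrt d\,|a_l|$. Each piece $\beta_lF_{\varphi_0}$ will be corrected separately. By permuting coordinates, it suffices to describe $l=d$.

*Correction in one chart.* The function $G(p,b)=(\beta_dF_{\varphi_0})(-p,1,-b)$ is Gevrey and supported in $\|z\|\le R$. Let $Z$ consist of those $z=(p,b)$ with $\|z\|\le2R$ for which some $\omega_j$ is a multiple of $(-p,1,-b)$. Each ball of radius $r$ contains $O(q)$ points of $Z$. Lemmas 4.2 and 4.3 now provide $G_k$ and $\varphi_k$.

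Each $\varphi_k$ is orthogonal to affine functions, so $F_{\varphi_k}$ is even. Therefore

$$
H=\beta_dF_{\varphi_0}-\sum_kF_{\varphi_k}
$$

is even, positively homogeneous of degree one, and $C^1$ away from the origin. Its value at $(-p,1,-b)$ is $h(z)=G(z)-\sum_kG_k(z)$. On the line through this point,

$$
\|\nabla H\|\lesssim|h(z)|+(1+\|z\|)\|\nabla h(z)\|.
$$

The right side is negligible on $Z$ by property 4, and uniformly negligible on $\|z\|\ge2R$ by property 2. By continuity, $\nabla H$ is also negligible at nonzero vectors whose $d$-th coordinate vanishes. So $\nabla H(\omega_j)$ is negligible for every $j$.

*Duality.* Let $\varphi$ be $\varphi_0$ minus all the corrections from all $d$ charts. It is orthogonal to affine functions, and so

$$
\langle g,\varphi\rangle=\sum_{j\ge1}\mu_j^\top\nabla F_\varphi(\omega_j)
$$

is negligible. The spectral gap and the bound $\|G_k\|_{L_2}\lesssim1$ give $|\langle f,\varphi_k\rangle|\lesssim k^{(d+3)/2-\alpha}$. Summing over powers of two $k\ge\Lambda$ shows that $\langle f,\varphi\rangle=1-o(1)$.

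We may assume $\|f-g\|_{L_2}\le1$ on the domain, which forces $\|\mu_0\|\le m^{O(1)}$. Then $|g(x)|\le m^{O(1)}(1+\|x\|)$. By Lemma 4.3, the region $\|x\|\ge9R$ contributes negligibly to $\langle f-g,\varphi\rangle$. Cauchy–Schwarz now bounds the error on the domain below by $1/(2\|\varphi\|_{L_2})$. Finally,

$$
\|\varphi\|_{L_2}\lesssim1+\sum_{k\lesssim\Lambda^2q/r}k^{(d+3)/2}\sqrt m\,(\Lambda/k)^{d/2}\lesssim\Lambda^{d/2+3}\sqrt m\,(q/r)^{3/2}.\qquad∎
$$

**Proof of Theorem 1.1.** For (a), take $\gamma$ from Lemma 3.1 and the coefficients $c_v=\widetilde O(B/m)$ from Lemma 2.4. Apply Lemma 2.2 with $u_v=\hat w_{a(v)}$ and $r=0$. If $C$ is large, (1.1) makes these coefficients admissible and gives $\operatorname{dist}(\tau)\le\rho$. Lemmas 2.4 and 2.3 give the two error bounds.

For (b), apply Lemma 3.2 with $p=\infty$ and $r=\rho/\Lambda^2$, which is allowed by (1.1). Partition the grid on each face into boxes whose sides contain between $\lceil rN\rceil$ and $2\lceil rN\rceil$ cells. Each box has diameter $O(r)$ and at least $(rN)^d$ cells, but holds only $o((rN)^d)$ nodes of $g$. Assign these nodes to distinct cells of their box. Give each unused cell coefficient zero and the direction of its anchor.

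Lemma 3.1 with $\alpha=d+3$ bounds all coefficients by $\widetilde O(B/m)$. Lemma 2.2 therefore realizes $g$ exactly, at distance

$$
O(\rho/\Lambda)+\widetilde O\Big(m^{-1/d}+\frac B{\epsilon\sqrt m}\Big)\le\rho.
$$

To bound the error, use Lemma 3.1 with $\alpha=3d$. Since $\max\{k,1/r\}\le k/r$, block $k$ contributes

$$
\widetilde O\big(m^{-2}r^{-3(d-1)/2}\,k^{(1-d)/2}\,\|f\|_{H^{3d}}\big).
$$

The omitted blocks contribute $O(k_*^{-2d}\|f\|_{H^{3d}})=\widetilde O(m^{-2}\|f\|_{H^{3d}})$. Summing proves (b). ∎

**Proof of Theorem 1.2.** For (a), round $\max\{\rho,m^{-1/d}\}$ up to a power of two $r\le1$. There are $O(\ln m)$ possible values of $r$. W.h.p. all $\|w_j\|\le\Lambda$.

Suppose $\tau_j\ne0$ has direction within $2r$ of a unit vector $u$. Then $w_j$ lies within $r+2r(\Lambda+1)\le3r\Lambda$ of the line $\mathbb Ru$. A Gaussian vector does so with probability $O((r\Lambda)^d)$. Apply Chernoff's bound on an $r$-net of $S^d$. W.h.p., simultaneously for all admissible $\tau$, each ball of radius $r$ contains at most

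$$
q=\min\{m,\,O(mr^d\Lambda^d)\}
$$

directions. Proposition 4.1 applies with $\omega_j=\tau_j$ and $\mu_j=\epsilon s_j\tau_j/\sqrt m$, after dropping zero weights. Up to logarithms, it gives the lower bound

$$
m^{-1/2}(mr^{d-1})^{-3/2}=m^{-2}r^{-3(d-1)/2}.
$$

For (b), the same count holds for $\omega_j=w_j$ with $r\asymp m^{-1/d}$. It remains to bound the coefficients of $g=\mathrm{NTK}_\tau$, and we may assume $\|f-g\|_{L_2(\Omega)}\le1$.

Let $x_j$ be the point of the hyperplane $\{w_j^\top\tilde x=0\}$ nearest the origin. The variable $\|x_j\|$ has a bounded density. An independent hyperplane passes within $m^{-4}$ of a given point of $\Omega$ with probability $O(m^{-4})$. Hence, with probability $1-O(m^{-2})$, for every $j$ with $x_j\in\Omega$, the ball of radius $m^{-4}$ about $x_j$ lies in $\Omega$ and meets no other hyperplane.

On each half of this ball, $g$ is affine and has $L_2$ norm $O(1)$, so its affine coefficients are $m^{O(1)}$. The two affine functions differ by $\mu_j^\top\tilde x$. Thus $\|\mu_j\|\le m^{O(1)}$. The nodes whose hyperplanes miss $\Omega$ sum to an affine function on $\Omega$, which serves as $\mu_0^\top\tilde x$. Proposition 4.1 now gives (b). ∎

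**Proof of Theorem 1.3.** For the upper bound, repeat the proof of Theorem 1.1(b) with $p=2$. That construction uses only the event of Lemma 2.1, which does not depend on $f$. By Lemma 3.1, $\max_{k\le k_*}\|\gamma_k\|_{L_\infty}\lesssim m^{\max\{0,d+2-\alpha\}/d}$, so the distance is again at most $\rho$.

Up to logarithms, block $k$ contributes error

$$
m^{-2}\max\{k,1/r\}^{3(d-1)/2}\,k^{(d+3)/2-\alpha}.
$$

For $1/r\le k\le m^{1/d}$, this equals $m^{-2}k^{2d-\alpha}$, which is at most $m^{-\alpha/d}+m^{-2}$. For $1\le k\le1/r$, it is monotone in $k$, so it is bounded by its values at $k=1$ and $k=1/r$. The omitted blocks contribute $O(k_*^{-\alpha})=\widetilde O(m^{-\alpha/d})$. This proves the upper bound.

For the lower bound, Theorem 1.2(a), applied to one fixed smooth non-affine function in the unit ball of $H^\alpha$, gives the term involving $\rho$. For the other term, that unit ball contains $\exp(c\,\delta^{-d/\alpha})$ functions that are $\delta$-separated in $L_2(\Omega)$ (Birman and Solomyak, 1967). Discretizing the weights covers all networks with $\operatorname{dist}(\tau)\le1$, to accuracy $m^{-\alpha/d-1}$, by $\exp(O(m\ln m))$ functions. Take $\delta$ to be a small constant multiple of $(m\ln m)^{-\alpha/d}$. The separated family is then larger than the cover, so one of its members is at distance at least $\delta/3$ from every such network. ∎
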